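\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SB}{\mathcal{B}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\SU}{\mathcal{U}}
\newcommand{\rmc}{{\mathrm{c}}}
\newcommand{\rmd}{{\mathrm{d}}}
\newcommand{\rms}{{\mathrm{s}}}
\newcommand{\rmT}{{\mathrm{T}}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\softmin}{softmin}

\begin{document}

\title{A Short Proof of the Safety Theorem for a Closed-Form
Soft-Minimum Control with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
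We present a short, self-contained proof of the theorem of Rabiee and
Hoagg that a closed-form control built from a soft minimum of control
barrier functions satisfies multiple state and input constraints.
The theorem concerns a sufficiently smooth control-affine plant driven by
control dynamics.
It assumes relative-degree conditions on both subsystems and an initial
state in a specified subset of the constraint set.
It also assumes that the composite barrier function has nonzero input gain
at each boundary point where the drift does not increase it.
First, we replace the analysis of the relative degree of the cascade by
one chain-rule induction, which is applied to a list of functions that
contains the entire plant state as a single entry.
Next, we obtain all required sign conditions from one elementary scalar
inequality, so no set-invariance theorem is used.
The conclusion holds for every closed-loop solution for as long as it
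exists, and it does not require a Lipschitz gradient of the composite
barrier function.
We illustrate the construction on a nonholonomic ground robot.
\end{abstract}

\begin{IEEEkeywords}
Constrained control, control barrier functions, forward invariance,
nonlinear systems.
\end{IEEEkeywords}

\section{Introduction}

A control barrier function (CBF) turns a state constraint into an affine
inequality on the control, which can be enforced by a quadratic program
\cite{ames}.
Constraints of higher relative degree are treated by a recursive
construction \cite{xiao,tan}, and several constraints can be merged by a
log-sum-exponential function \cite{lindemann,molnar}.
Input constraints fit into the same framework if the control is generated
by a dynamic system \cite{integral}.

Rabiee and Hoagg \cite{RH} combine these techniques.
They place control dynamics in cascade with the plant, merge the state and
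input constraints into one soft-minimum relaxed CBF (R-CBF), and solve a
quadratic program with a slack variable in closed form.
Their main result \cite[Corollary~3]{RH} assumes relative-degree
conditions and a condition on the input gain of the R-CBF at the boundary
of its zero-superlevel set.
It states that trajectories starting in a specified set remain there, and
thus satisfy all constraints.

The proof in \cite{RH} has three parts.
First, the relative degree of the cascade is computed.
This takes three lemmas and a theorem on iterated Lie derivatives
\cite[Appendix~B]{RH}, followed by \cite[Proposition~7]{RH}.
Second, the control is shown to be locally Lipschitz, and Nagumo's theorem
\cite[Theorem~4.7]{blanchini} is applied to the R-CBF.
Third, the original constraints are recovered using
\cite[Proposition~1]{tan}, whose proof rests on Brezis's invariance
theorem.

Later work contains related arguments.
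For example, \cite{ong} studies slack variables under essentially the same
boundary condition, and it also obtains invariance from Nagumo's theorem.
A time-varying version of the third part is proved in
\cite[Proposition~9]{safari} by repeated scalar comparison.
The closest alternative to the second part is \cite[Theorem~2]{gessow},
which treats matrix-valued barrier functions by bounding a continuous
slack multiplier on compact time intervals and invoking a comparison
argument.
However, these results do not address the cascade, which accounts for the
longest part of the proof.
The method is applied with input constraints in \cite{navigation}, but
there the control dynamics are first order and linear, and the increase in
relative degree is quoted from earlier work.

This article presents a proof of \cite[Corollary~3]{RH} in which the
relative degree of the cascade is never computed.
Safety requires only that the input be absent from the derivatives of the
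intermediate barrier functions.
To show this, we list the Lie derivatives of a state constraint, then the
entire plant state, and then the Lie derivatives of the controller output.
The time derivative of each entry but the last depends only on that entry
and the next one, and the chain rule gives the result.
No formula for the iterated Lie derivatives of the cascade is needed.

Section~\ref{sec:problem} defines such lists, which we call chains, and
proves a scalar lemma.
Section~\ref{sec:composite} presents the chain-rule induction.
Next, Section~\ref{sec:control} verifies the closed-form control and uses
the scalar lemma in place of both invariance theorems.
This also proves \cite[Theorem~2]{RH}, which addresses safety without
input constraints.
Finally, Section~\ref{sec:input} writes down the chains for the cascade
and obtains the main result.

The control and the theorem are due to \cite{RH}, and several of the tools
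used here are also known.
The scalar lemma is the classical integrating-factor argument; see
\cite{platzer,konda} for differential inequalities of this kind in safety
analysis.
We apply it to the slack variable as in \cite{gessow} and to the
intermediate barrier functions as in \cite{safari}.
The triangular dependence in the induction is familiar from backstepping
\cite{kkk}.
To our knowledge, the new element is the chain through the plant state,
which removes the cascade calculation for nonlinear control dynamics of
any relative degree.

\section{Notation}

We write $\intr \mathcal A$ and $\bd \mathcal A$ for the topological
interior and boundary of $\mathcal A \subseteq \R^n$.
If $\eta$ is a scalar- or vector-valued function on $\R^n$, then $\eta'$
is its Jacobian and $L_f\eta \triangleq \eta' f$.
Furthermore, $L_f^0\eta \triangleq \eta$ and
$L_f^{i+1}\eta \triangleq L_f L_f^i \eta$.
An identity between functions is understood to hold on the whole state
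space.
We adopt the smoothness convention of \cite{RH}, namely, the data have
enough regularity for each derivative that appears to exist and be
continuous.

An \emph{extended class-$\mathcal K$ function} is a continuous, strictly
increasing map from $\R$ to $\R$ that vanishes at zero.
For $\rho>0$, the soft minimum is
\begin{equation*}
\softmin_\rho(z_1,\ldots,z_N) \triangleq
-\frac{1}{\rho}\log \sum_{i=1}^N e^{-\rho z_i}.
\end{equation*}
Since the sum is at least as large as each of its terms,
\begin{equation}\label{eq:softmin}
\softmin_\rho(z_1,\ldots,z_N) \le \min\{z_1,\ldots,z_N\}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x = f(x) + g(x)u,
\end{equation}
with state $x(t)\in\R^n$, control $u(t)\in\R^m$, and continuous $f$ and
$g$.
A \emph{solution} under a given feedback is a locally absolutely
continuous function on an interval $I=[0,\tau)$, where $0<\tau\le\infty$,
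that satisfies the differential equation almost everywhere.
This includes classical solutions, and uniqueness is not assumed.

\subsection{Preliminary Definitions and Results}

The following definition describes the structure used in the proof.

\begin{definition}\label{def:chain}
Let $\eta\colon\R^n\to\R$, and let $r$ be a positive integer.
A list $y_0,\ldots,y_{r-1}$ of scalar- or vector-valued functions on
$\R^n$ is a \emph{chain of length $r$ for $\eta$} with respect to
\eqref{eq:plant} if there exist sufficiently smooth maps
$\Phi_0,F_0,\ldots,F_{r-2}$ such that $\eta=\Phi_0(y_0)$ and
\begin{equation}\label{eq:chain}
L_g y_i = 0, \quad L_f y_i = F_i(y_i,y_{i+1}), \quad 0\le i\le r-2.
\end{equation}
\end{definition}

The entries of a chain can have different dimensions, and they need not be
independent of one another.
The next result is the only fact about differential inequalities that we
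use.

\begin{lemma}\label{lem:scalar}
Let $K\ge 0$, and let $z\colon[0,T]\to\R$ be absolutely continuous with
$z(0)\ge0$.
Assume that $\dot z(t)\ge Kz(t)$ for almost all $t$ such that $z(t)<0$.
Then, $z(T)\ge0$.
\end{lemma}

\begin{proof}
Suppose that $z(T)<0$, and let $t_0$ be the last zero of $z$.
Since $z<0$ on $(t_0,T]$, the function $e^{-Kt}z(t)$ is nondecreasing on
$[t_0,T]$.
It vanishes at $t_0$, which contradicts $z(T)<0$.
\end{proof}

\subsection{Control Objective}

The state constraints are described by $h_1,\ldots,h_\ell\colon\R^n\to\R$,
which define the safe set
\begin{equation*}
\SSS_\rms \triangleq
\{x\in\R^n \colon h_1(x)\ge0,\ldots,h_\ell(x)\ge0\}.
\end{equation*}
Let $d_1,\ldots,d_\ell$ be positive integers.
The main result uses the following assumption:
\begin{enumerate}
\item[(A1)] For $1\le j\le\ell$ and $0\le i\le d_j-2$,
$L_gL_f^ih_j=0$.
\end{enumerate}
The corresponding assumption in \cite{RH} also requires that
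$L_gL_f^{d_j-1}h_j$ be nonzero on $\SSS_\rms$.
As with the least relative degree of \cite{tan}, we omit this requirement.

Performance is measured by
\begin{equation*}
J(x,u)\triangleq \tfrac12 u^\rmT Q(x)u + c(x)^\rmT u,
\end{equation*}
where $Q$ and $c$ are continuous, and $Q(x)$ is symmetric positive
definite.
Its unconstrained minimizer is the desired control
$u_\rmd\triangleq -Q^{-1}c$.
The aim is to keep $J$ small while ensuring that $x(t)\in\SSS_\rms$.
Input constraints are added in Section~\ref{sec:input}.

\section{Composite Soft-Minimum R-CBF}\label{sec:composite}

This section recalls the construction in \cite[Section~IV]{RH} and
examines it in the presence of a chain.

Let $b_{j,0}\triangleq h_j$, and for $0\le i\le d_j-2$, define
\begin{equation}\label{eq:b}
b_{j,i+1}\triangleq L_f b_{j,i} + \alpha_{j,i}(b_{j,i}),
\end{equation}
where $\alpha_{j,i}$ is a sufficiently smooth extended class-$\mathcal K$
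function.
The composite barrier function is
\begin{equation}\label{eq:h}
h\triangleq \softmin_\rho(b_{1,d_1-1},\ldots,b_{\ell,d_\ell-1}).
\end{equation}
Let $\SC$ be the set of $x\in\R^n$ such that $b_{j,i}(x)\ge0$ for
$1\le j\le\ell$ and $0\le i\le\max\{d_j-2,0\}$, and define
\begin{gather}
\SH\triangleq\{x\in\R^n\colon h(x)\ge0\},\qquad
\SSS\triangleq\SH\cap\SC, \label{eq:S}\\
\SB\triangleq\{x\in\bd\SH\colon L_fh(x)\le0\}. \label{eq:B}
\end{gather}
Since $b_{j,0}=h_j$, we have $\SSS\subseteq\SSS_\rms$.

The next result shows that a chain keeps the control out of the
derivatives of the intermediate barrier functions.

\begin{lemma}\label{lem:chain}
Assume that $h_j$ has a chain of length $d_j$.
Then, $L_gb_{j,i}=0$ for $0\le i\le d_j-2$.
\end{lemma}

\begin{proof}
We show by induction that $b_{j,i}=\Phi_i(y_0,\ldots,y_i)$ for some map
$\Phi_i$.
The case $i=0$ is part of Definition~\ref{def:chain}.
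If the claim holds for some $i<d_j-2$, then \eqref{eq:chain},
\eqref{eq:b}, and the chain rule yield
\begin{equation*}
b_{j,i+1}=\sum_{k=0}^{i}\frac{\partial\Phi_i}{\partial y_k}
F_k(y_k,y_{k+1})+\alpha_{j,i}(\Phi_i),
\end{equation*}
which is a function of $y_0,\ldots,y_{i+1}$.
Thus, for $0\le i\le d_j-2$,
\begin{equation*}
L_gb_{j,i}=\sum_{k=0}^{i}\frac{\partial\Phi_i}{\partial y_k}L_gy_k=0.
\qedhere
\end{equation*}
\end{proof}

\section{Closed-Form Optimal and Safe Control}\label{sec:control}

This section proves safety for systems whose constraints have chains and
for which $L_gh$ is nonzero on $\SB$.

Fix $\gamma>0$ and a continuous nondecreasing $\alpha\colon\R\to\R$ with
$\alpha(0)=0$.
At each $x$, the quadratic program in \cite{RH} minimizes
\begin{equation*}
\tilde J(\tilde u,\tilde\mu)\triangleq
J(x,\tilde u)+\tfrac12\gamma\tilde\mu^2
\end{equation*}
over $(\tilde u,\tilde\mu)\in\R^m\times\R$ subject to
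\begin{equation}\label{eq:constraint}
\psi(\tilde u,\tilde\mu)\triangleq
L_fh+L_gh\,\tilde u+\alpha(h)+\tilde\mu h\ge0,
\end{equation}
where the argument $x$ is omitted.
Define
\begin{equation*}
\omega\triangleq\psi(u_\rmd,0),\qquad
\delta\triangleq L_gh\,Q^{-1}(L_gh)^\rmT+\gamma^{-1}h^2.
\end{equation*}
The closed-form control and slack variable are
\begin{equation}\label{eq:u}
u\triangleq u_\rmd+\lambda Q^{-1}(L_gh)^\rmT,\qquad
\mu\triangleq\gamma^{-1}\lambda h,
\end{equation}
where
\begin{equation}\label{eq:lambda}
\lambda\triangleq
\begin{cases}
-\omega/\delta, & \omega<0,\\
0, & \omega\ge0.
\end{cases}
\end{equation}

The following result verifies these formulas; compare
\cite[Theorem~1]{RH} and \cite[Proposition~10]{safari}.
Only parts (a) and (b) are needed for safety.

\begin{proposition}\label{prop:formula}
If $L_gh$ is nonzero at every point of $\SB$, then $u$ and $\mu$ have the
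following properties:
\begin{enumerate}
\item[(a)] They are defined on $\R^n$ and continuous at every point of
$\R^n\setminus\intr\SH$.
\item[(b)] $\psi(u,\mu)=\max\{\omega,0\}\ge0$.
\item[(c)] At each $x\in\R^n$, the pair $(u,\mu)$ is the unique minimizer
of $\tilde J$ subject to \eqref{eq:constraint}.
\end{enumerate}
\end{proposition}

\begin{proof}
To prove (a), suppose that $\delta(x)=0$.
Then, $h(x)=0$ and $L_gh(x)=0$, which implies that $x\notin\SB$ and
$\omega(x)=L_fh(x)$.
If $x\in\bd\SH$, then \eqref{eq:B} yields $\omega(x)>0$.
Otherwise, $x\in\intr\SH$ is a local minimizer of $h$, and $\omega(x)=0$.
Hence, \eqref{eq:lambda} never divides by zero, and the open sets
$\{\delta>0\}$ and $\{\omega>0\}$ cover $\R^n\setminus\intr\SH$.
On the first set, $\lambda=\max\{-\omega,0\}/\delta$, and on the second,
$\lambda=0$.
This confirms (a).

To prove (b), substitute \eqref{eq:u} into \eqref{eq:constraint} to obtain
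$\psi(u,\mu)=\omega+\lambda\delta=\max\{\omega,0\}$.

To prove (c), note that $Qu+c=\lambda(L_gh)^\rmT$,
$\gamma\mu=\lambda h$, and $\lambda\psi(u,\mu)=0$.
Thus, expanding $\tilde J$ about $(u,\mu)$ gives
\begin{align*}
\tilde J(\tilde u,\tilde\mu)-\tilde J(u,\mu)
&=\lambda\psi(\tilde u,\tilde\mu)
+\tfrac12(\tilde u-u)^\rmT Q(\tilde u-u)\\
&\qquad+\tfrac12\gamma(\tilde\mu-\mu)^2.
\end{align*}
Since $\lambda\ge0$, this is positive for every feasible
$(\tilde u,\tilde\mu)\ne(u,\mu)$.
\end{proof}

Part (b) holds outside $\SH$ as well as on its boundary.
This allows us to use Lemma~\ref{lem:scalar} in place of Nagumo's theorem.

\begin{theorem}\label{thm:safety}
Assume that each $h_j$ has a chain of length $d_j$ with respect to
\eqref{eq:plant}, and that $L_gh$ is nonzero at every point of $\SB$.
Then, every solution $x\colon I\to\R^n$ of \eqref{eq:plant} under the
control \eqref{eq:u} that starts in $\SSS$ remains in
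$\SSS\subseteq\SSS_\rms$.
\end{theorem}

\begin{proof}
First, let $T\in I$ and $z(t)\triangleq h(x(t))$.
By Proposition~\ref{prop:formula}(a), there exists $K\ge0$ such that
$|\mu|\le K$ on the compact set $x([0,T])\setminus\intr\SH$.
Thus, for almost all $t\in[0,T]$ such that $z(t)<0$,
Proposition~\ref{prop:formula}(b) yields
\begin{equation*}
\dot z\ge-\alpha(z)-\mu z\ge Kz.
\end{equation*}
Since $z(0)\ge0$, Lemma~\ref{lem:scalar} implies that $z(T)\ge0$.
Hence, $x$ remains in $\SH$, and it follows from \eqref{eq:softmin} that
each $b_{j,d_j-1}$ is nonnegative along $x$.

Next, let $0\le i\le d_j-2$, and assume that $b_{j,i+1}$ is nonnegative
along $x$.
Now let $z(t)\triangleq b_{j,i}(x(t))$, and note that $z(0)\ge0$ because
$x(0)\in\SC$.
For almost all $t$ such that $z(t)<0$, Lemma~\ref{lem:chain} and
\eqref{eq:b} yield
\begin{equation*}
\dot z=b_{j,i+1}(x)-\alpha_{j,i}(z)\ge0.
\end{equation*}
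Thus, Lemma~\ref{lem:scalar} with $K=0$ implies that $b_{j,i}$ is
nonnegative along $x$.
By downward induction on $i$, the solution remains in $\SC$, and hence in
$\SSS$.
\end{proof}

\begin{remark}
If (A1) holds, then $h_j,L_fh_j,\ldots,L_f^{d_j-1}h_j$ is a chain of
length $d_j$ for $h_j$.
Thus, Theorem~\ref{thm:safety} contains \cite[Theorem~2]{RH}.
\end{remark}

\section{Safety with Input Constraints}\label{sec:input}

This section proves the main result by applying Theorem~\ref{thm:safety}
to a cascade.
In addition to $x(t)\in\SSS_\rms$, we now require that $u(t)$ belong to
\begin{equation*}
\SU\triangleq
\{u\in\R^m\colon\phi_1(u)\ge0,\ldots,\phi_{\ell_u}(u)\ge0\},
\end{equation*}
where $\phi_1,\ldots,\phi_{\ell_u}\colon\R^m\to\R$.

\subsection{Control Dynamics}

Following \cite{RH}, the control is generated by
\begin{equation}\label{eq:controller}
\dot x_\rmc=f_\rmc(x_\rmc)+g_\rmc(x_\rmc)\hat u,\qquad
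u=h_\rmc(x_\rmc),
\end{equation}
with controller state $x_\rmc(t)\in\R^{n_\rmc}$, surrogate control
$\hat u(t)\in\R^m$, and continuous $f_\rmc$, $g_\rmc$, and $h_\rmc$.
We use the following conditions, in which $d_\rmc$ and $\zeta$ are
positive integers:
\begin{enumerate}
\item[(C1)] For $0\le i\le d_\rmc-2$,
$L_{g_\rmc}L_{f_\rmc}^ih_\rmc=0$; and
$L_{g_\rmc}L_{f_\rmc}^{d_\rmc-1}h_\rmc$ is everywhere nonsingular.
\item[(C2)] For $1\le\kappa\le\ell_u$ and $0\le i\le\zeta-2$,
$L_{g_\rmc}L_{f_\rmc}^i(\phi_\kappa\circ h_\rmc)=0$.
\end{enumerate}
In \cite{RH}, it is also assumed that $\phi_\kappa'$ and
$L_{g_\rmc}L_{f_\rmc}^{\zeta-1}(\phi_\kappa\circ h_\rmc)$ are nonzero
wherever the control is in $\SU$.
These assumptions are not needed here.

Let $\hat n\triangleq n+n_\rmc$ and
$\hat x\triangleq(x,x_\rmc)\in\R^{\hat n}$.
Together, \eqref{eq:plant} and \eqref{eq:controller} form the cascade
\begin{equation}\label{eq:cascade}
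\dot{\hat x}=\hat f(\hat x)+\hat g(\hat x)\hat u,
\end{equation}
where
\begin{equation*}
\hat f(\hat x)\triangleq
\begin{bmatrix} f(x)+g(x)h_\rmc(x_\rmc)\\ f_\rmc(x_\rmc)\end{bmatrix},
\qquad
\hat g(\hat x)\triangleq
\begin{bmatrix}0\\ g_\rmc(x_\rmc)\end{bmatrix}.
\end{equation*}
For $1\le j\le\ell$ and $1\le\kappa\le\ell_u$, define
\begin{align*}
\hat h_j(\hat x)&\triangleq h_j(x), &
\hat d_j&\triangleq d_j+d_\rmc,\\
\hat h_{\ell+\kappa}(\hat x)&\triangleq\phi_\kappa(h_\rmc(x_\rmc)), &
\hat d_{\ell+\kappa}&\triangleq\zeta.
\end{align*}

The next result, combined with Lemma~\ref{lem:chain}, takes the place of
the relative-degree analysis in \cite{RH}.

\begin{proposition}\label{prop:cascade}
Assume that (A1), (C1), and (C2) hold.
Then, for $1\le j\le\ell+\ell_u$, the function $\hat h_j$ has a chain of
length $\hat d_j$ with respect to \eqref{eq:cascade}.
\end{proposition}

\begin{proof}
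For $j\le\ell$, consider the $d_j+d_\rmc$ functions
\begin{equation}\label{eq:list}
\underbrace{h_j,\ldots,L_f^{d_j-2}h_j}_{d_j-1\text{ entries}},
\quad x,\quad
\underbrace{h_\rmc,\ldots,L_{f_\rmc}^{d_\rmc-1}h_\rmc}
_{d_\rmc\text{ entries}},
\end{equation}
where the first group is empty if $d_j=1$.
In either case, $\hat h_j$ is a function of the first entry.
We check \eqref{eq:chain} from left to right.

For $0\le i\le d_j-2$, the function $L_f^ih_j$ depends only on $x$.
Thus, $L_{\hat g}L_f^ih_j=0$, and (A1) yields
\begin{equation*}
L_{\hat f}L_f^ih_j=L_f^{i+1}h_j+(L_gL_f^ih_j)h_\rmc=L_f^{i+1}h_j.
\end{equation*}
This is the next entry if $i<d_j-2$, and it is a function of the next
entry $x$ if $i=d_j-2$.

For the middle entry, $L_{\hat g}x=0$ and
$L_{\hat f}x=f(x)+g(x)h_\rmc$, which is a function of $x$ and the next
entry $h_\rmc$.

On functions of $x_\rmc$, the operators $L_{\hat f}$ and $L_{\hat g}$
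reduce to $L_{f_\rmc}$ and $L_{g_\rmc}$.
Hence, for each entry of the last group except the final one,
$L_{\hat f}$ gives the next entry, and $L_{\hat g}$ gives zero by (C1).
Thus, \eqref{eq:list} is a chain.
In the same way, (C2) shows that the functions
$L_{f_\rmc}^i(\phi_\kappa\circ h_\rmc)$, where $0\le i\le\zeta-1$, form a
chain for $\hat h_{\ell+\kappa}$.
\end{proof}

\begin{remark}
For a chain of length $r$, Lemma~\ref{lem:chain} uses at most $r-1$
derivatives of $\Phi_0$ and $r-2-i$ derivatives of $F_i$.
For \eqref{eq:list}, this means $d_\rmc$ derivatives of $L_f^{d_j-1}h_j$
and $d_\rmc-1$ derivatives of $f$ and $g$.
Derivatives of these orders are also taken in \cite[Appendix~B]{RH}.
\end{remark}

\subsection{Composite R-CBF and Desired Surrogate Control}

Apply the construction of Section~\ref{sec:composite} to
\eqref{eq:cascade}, using the functions $\hat h_j$, the integers
$\hat d_j$, and sufficiently smooth extended class-$\mathcal K$ functions
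$\hat\alpha_{j,i}$.
Denote the resulting functions and sets by $\hat b_{j,i}$, $\hat h$,
$\hat\SC$, $\hat\SH$, $\hat\SSS$, and $\hat\SB$.

The desired surrogate control in \cite{RH} is
\begin{equation}\label{eq:ud}
\hat u_\rmd\triangleq
\big(L_{g_\rmc}L_{f_\rmc}^{d_\rmc-1}h_\rmc\big)^{-1}
\sum_{i=0}^{d_\rmc}\sigma_i
\big(L_{\hat f}^iu_\rmd-L_{f_\rmc}^ih_\rmc\big),
\end{equation}
where $\sigma_{d_\rmc}=1$ and $\sum_{i=0}^{d_\rmc}\sigma_is^i$ is a
Hurwitz polynomial.
By (C1) and the smoothness convention, $\hat u_\rmd$ is continuous.
This is the only property of $\hat u_\rmd$ that the safety proof uses.

\subsection{Closed-Form Optimal and Safe Control with Input Constraints}

The surrogate quadratic program is
\begin{subequations}\label{eq:qp}
\begin{align}
&\min_{\tilde u\in\R^m,\,\tilde\mu\in\R}\;
\tfrac12\|\tilde u-\hat u_\rmd\|_2^2+\tfrac12\gamma\tilde\mu^2\\
&\text{subject to}\quad
L_{\hat f}\hat h+L_{\hat g}\hat h\,\tilde u+\alpha(\hat h)
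+\tilde\mu\hat h\ge0.
\end{align}
\end{subequations}
Define
\begin{align*}
\hat\omega&\triangleq
L_{\hat f}\hat h+L_{\hat g}\hat h\,\hat u_\rmd+\alpha(\hat h),\\
\hat\delta&\triangleq\|L_{\hat g}\hat h\|_2^2+\gamma^{-1}\hat h^2.
\end{align*}
Let $\hat\lambda\triangleq-\hat\omega/\hat\delta$ where $\hat\omega<0$,
and let $\hat\lambda\triangleq0$ elsewhere.
The surrogate control and its slack variable are
\begin{equation}\label{eq:uhat}
\hat u\triangleq\hat u_\rmd+\hat\lambda(L_{\hat g}\hat h)^\rmT,\qquad
\hat\mu\triangleq\gamma^{-1}\hat\lambda\hat h.
\end{equation}

We can now prove the main result, which contains
\cite[Corollaries~2 and~3]{RH}.

\begin{theorem}\label{thm:main}
Assume that (A1), (C1), and (C2) hold, and that $L_{\hat g}\hat h$ is
nonzero at every point of $\hat\SB$.
Then, \eqref{eq:uhat} has the following properties:
\begin{enumerate}
\item[(a)] At each $\hat x\in\R^{\hat n}$, the pair $(\hat u,\hat\mu)$ is
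defined and is the unique solution of \eqref{eq:qp}.
\item[(b)] If $\hat x\colon I\to\R^{\hat n}$ is any solution of
\eqref{eq:cascade} under \eqref{eq:uhat} with $\hat x(0)\in\hat\SSS$, then
\begin{equation*}
\hat x(t)\in\hat\SSS,\qquad x(t)\in\SSS_\rms,\qquad u(t)\in\SU
\end{equation*}
for all $t\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Section~\ref{sec:control} to the cascade \eqref{eq:cascade}, with
the identity matrix in place of $Q$ and $-\hat u_\rmd$ in place of $c$.
Then, \eqref{eq:u} becomes \eqref{eq:uhat}, and $\tilde J$ differs from
the cost in \eqref{eq:qp} by a term independent of $(\tilde u,\tilde\mu)$.
Thus, (a) follows from Proposition~\ref{prop:formula}.

To prove (b), Proposition~\ref{prop:cascade} and Theorem~\ref{thm:safety}
imply that $\hat x(t)\in\hat\SSS$ for all $t\in I$.
In particular, every $\hat h_j$ is nonnegative along the solution, which
means that $x(t)\in\SSS_\rms$ and $u(t)=h_\rmc(x_\rmc(t))\in\SU$.
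\end{proof}

The statement of \cite[Corollary~3]{RH} also assumes that $\hat h'$ is
locally Lipschitz on $\hat\SSS$.
Moreover, \cite{RH} works with locally Lipschitz dynamics and cost data,
and it identifies the boundary of the zero-superlevel set with the zero
level set \cite[(17)]{RH}.
Theorem~\ref{thm:main} needs none of these conditions.
The next result shows that they yield existence and uniqueness of the
solution.
It is not used for safety, and its proof is in the Appendix.

\begin{proposition}\label{prop:wellposed}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume that
$\bd\hat\SH=\{\hat x\colon\hat h(\hat x)=0\}$, and let
$\hat x_0\in\hat\SSS$.
Then, \eqref{eq:cascade} under \eqref{eq:uhat} has a solution starting at
$\hat x_0$.
If also $\hat f$, $\hat g$, $\hat u_\rmd$, and $\alpha$ are locally
Lipschitz, and $\hat h'$ is locally Lipschitz on $\hat\SSS$, then any two
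such solutions agree wherever both are defined.
\end{proposition}

\subsection{Ground Robot Example}

We illustrate the chain \eqref{eq:list} using the robot model in
\cite[Example~1]{RH} with second-order control dynamics.

\begin{example}
Let $x=(q_1,q_2,v,\theta)$, and consider
\begin{equation*}
\dot q_1=v\cos\theta,\quad \dot q_2=v\sin\theta,\quad
\dot v=u_1,\quad \dot\theta=u_2.
\end{equation*}
A circular obstacle is described by $h_1(x)=q_1^2+q_2^2-1$, which
satisfies (A1) with $d_1=2$.
Let $x_\rmc=(u,w)\in\R^2\times\R^2$, where $\dot u=w$ and
$\dot w=-u-2w+\hat u$.
Then, (C1) holds with $d_\rmc=2$, and \eqref{eq:list} is $h_1,x,u,w$.
Indeed,
\begin{gather*}
\dot h_1=2v(q_1\cos\theta+q_2\sin\theta),\\
\dot x=f(x)+g(x)u,\qquad \dot u=w.
\end{gather*}
Hence, $\hat b_{1,0}$, $\hat b_{1,1}$, and $\hat b_{1,2}$ are functions of
$h_1$, $(h_1,x)$, and $(h_1,x,u)$, respectively.
None of their time derivatives involves $\hat u$.

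Note that $L_gL_fh_1$ vanishes at the safe state $x=(2,0,0,\pi/2)$.
Thus, the nonvanishing requirement omitted from (A1) fails in this
example, but the chain is unaffected.
To apply Theorem~\ref{thm:main}, one must still check the condition on
$\hat\SB$ for the chosen input constraints and parameters.
\hfill$\triangle$
\end{example}

\section{Concluding Remarks}

This article derives the main result of \cite{RH} from two short lemmas.
Lemma~\ref{lem:chain}, applied to the list \eqref{eq:list}, replaces the
calculation of the relative degree of the cascade.
Lemma~\ref{lem:scalar} replaces the Lipschitz analysis of the control,
Nagumo's theorem, and the higher-order invariance result of \cite{tan}.
The argument does not determine the exact relative degree of the cascade
or the tracking properties of \eqref{eq:ud}, because neither is part of
the safety theorem.

Theorem~\ref{thm:main} shares the limitations of the original result.
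It assumes that $L_{\hat g}\hat h$ is nonzero on $\hat\SB$, which can be
difficult to verify.
Optimality is pointwise and refers to the surrogate program
\eqref{eq:qp}.
Finally, the constraints hold on the interval of existence of the
solution, and this interval is not claimed to be unbounded.

\appendix[Proof of Proposition~\ref{prop:wellposed}]

If $\hat\delta(\hat x)=0$, then $\hat h(\hat x)=0$, and thus
$\hat x\in\bd\hat\SH$.
As in the proof of Proposition~\ref{prop:formula}(a), it follows that
$\hat\omega(\hat x)>0$.
Hence, every point of $\R^{\hat n}$ has a neighborhood on which either
$\hat\lambda=0$, or $\hat\delta>0$ and
$\hat\lambda=\max\{-\hat\omega,0\}/\hat\delta$.
Therefore, $G\triangleq\hat f+\hat g\hat u$ is continuous.
Existence follows from Peano's theorem, which states that a continuous
vector field has a local solution through every point.

Under the Lipschitz assumptions, the same two formulas show that the
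restriction of $G$ to $\hat\SSS$ is locally Lipschitz.
Let $\hat x_1$ and $\hat x_2$ be solutions starting at $\hat x_0$ that are
both defined on $[0,T]$.
By Theorem~\ref{thm:main}, their values on $[0,T]$ lie in a compact subset
of $\hat\SSS$, on which $G$ has a Lipschitz constant $M$.
Thus, $z\triangleq-\|\hat x_1-\hat x_2\|_2^2$ satisfies $z(0)=0$ and
$\dot z\ge2Mz$ almost everywhere.
Lemma~\ref{lem:scalar} yields $z(T)\ge0$, which implies that
$\hat x_1(T)=\hat x_2(T)$. \hfill$\square$

\end{document}
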